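# LONG-RANGE ORDER IN THE OPTIMAL PACKINGS OF EQUAL CIRCLES IN A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimal packings of $n$ equal circles in a square consist of hexagonal crystals whose size is proportional to that of the square. Cut the square into $k\times k$ tiles, each at least eight diameters wide. Then every tile can be given a hexagonal lattice so that the average distance of the centres from these lattices is at most $C/k$ diameters, with $C$ independent of $n$ and $k$. The main step is that a boundary between two crystals wastes an area proportional to its length, however small the angle between them. It follows that optimal packings split into grains with total perimeter at most a constant times the side of the square, and that for large $n$ they have diffraction peaks of the largest possible order. For verified optimization, the exponentially many tile combinations of the existing proofs can be replaced, at any fixed resolution relative to the diameter, by an explicit list of $2^{O(\sqrt n\log n)}$ boxes. All results hold for a class of nearly optimal packings, and for that class the order of the exponent is best possible.

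**Key words.** circle packing, crystallization, grain boundary, tile combinations, optimality proof

**AMS subject classifications.** 52C15, 52C26, 74N05, 90C26

## 1. Introduction

Computer-aided optimality proofs for circle packings in a square begin by distributing the centres among small tiles in all possible ways. Markót and Csendes [16] settled the cases of 28, 29 and 30 circles by showing that most distributions contain an impossible local pattern, and by assembling the surviving patterns into larger ones. They proposed more general schemes of this kind for harder instances.

This raises a question that no computation for a single $n$ can answer. Which patterns survive when they are grown to the size of the square, and how many of them are there?

Numerical work suggests that large blocks of the hexagonal lattice survive, separated by a few fault lines [1, 11]. It is easy to prove that most circles have six neighbours in nearly hexagonal position, but this is much weaker. Small errors can accumulate, and a few misplaced circles can end a row or turn the lattice slightly. Either effect could destroy the relation between distant positions. We show that this relation survives over distances comparable to the side of the square.

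Section 2 states the results and compares them with earlier work. In §3 we measure the local distortion of a packing. The main estimate, on small rotations, is proved in §4, and §5 passes from directions to positions. The structure theorems are derived in §6 and the list of boxes in §7. No computer calculation is used.

## 2. Problem definition and history

We use the point formulation of the problem. Let $m_n$, $n\ge2$, be the largest possible minimal distance of $n$ points in the unit square. A hexagonal lattice of spacing $m$ has $2/(\sqrt3m^2)$ points per unit area. Averaging over its translates gives $m_n\ge(2/(\sqrt3n))^{1/2}$. We call a configuration of $n$ points in the unit square *dense* if its minimal distance $m$ satisfies

$$m\ \ge\ \Big(\frac{2}{\sqrt3\,n}\Big)^{1/2}-\frac1n. \tag{2.1}$$

Every optimal configuration is dense, wherever its free circles are placed.

In the proofs the minimal distance is scaled to 1. A *packing* is a set of points with mutual distances at least 1. A *lattice* is a congruent copy of $\mathbb Z+\mathbb Ze^{i\pi/3}$. For a packing $P$ in a compact set $K$, define the *deficit*

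$$\Delta=\frac2{\sqrt3}\operatorname{area}(K^+)-|P|,$$

where $K^+$ consists of the points within distance 2 of $K$. A scaled dense configuration lies in a square of side $L=1/m$, and

$$c\sqrt n\le L\le C\sqrt n,\qquad \Delta\le CL. \tag{2.2}$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line.

**THEOREM 2.1.** *Let $P$ be a packing in a compact planar set, with deficit $\Delta$. Cut the plane into a grid of square tiles of side $r\ge1$. Then there are lattices $\Lambda_Q$, one for each tile $Q$, such that*

$$\sum_Q\ \sum_{p\in P\cap Q}\operatorname{dist}(p,\Lambda_Q)\ \le\ C\,r\,\Delta .$$

The dependence on $r$ cannot be improved; see Remark 2. For the square we obtain the following description.

**THEOREM 2.2.** *Consider a dense configuration of $n$ points with minimal distance $m$. Cut the unit square into $k\times k$ equal tiles, where $1\le k\le 1/(8m)$. The tiles can be given hexagonal lattices of spacing $m$ with the following properties.*

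(i) *The average distance of a point from the lattice of its tile is at most $Cm/k$.*

(ii) *After at most $Ck$ tiles are discarded, the edge-connected groups of remaining tiles, called grains, have total perimeter at most $C$. Within a grain, the directions of the lattices differ by at most $Ck^2/\sqrt n$ modulo $\pi/3$. For every $M\ge1$, the $M$ largest grains have total area at least $1-C/M-C/k$.*

*Moreover, if $n$ is sufficiently large, the points $p$ of the configuration satisfy*

(iii) $\big|\sum_p e^{2\pi i\,\xi\cdot p}\big|\ge cn$ *for some vector $\xi$ with* $\big||\xi|-2/(\sqrt3m)\big|\le C$.

By (i), for every $\varepsilon>0$ a number of lattices independent of $n$ locates all but $\varepsilon n$ centres to within $\varepsilon$ diameters. Statement (iii) is the usual diffraction criterion for a crystal.

The tiles used in optimality proofs have diameter less than $m_n$. There are therefore at least $(\sqrt3-o(1))n$ of them, and exponentially many tile combinations. Far fewer boxes suffice.

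**THEOREM 2.3.** *Fix $0<\varepsilon\le1/2$. In time $\exp(C_\varepsilon\sqrt n\log n)$ one can generate a list of boxes in $\mathbb R^{2n}$, with all sides equal to $\varepsilon/\sqrt n$, such that every dense configuration lies in one of them after its points are renumbered. For large $n$, every list with this property has at least $\exp(c\sqrt n\log n)$ members.*

Computer-aided proofs cover $n\le27$ [18], $n=28,29,30$ [16] and $n=31,32,33$ [15]. Good hexagonal constructions for large $n$ were given in [19]. The optimal density falls short of $\pi/\sqrt{12}$ by a quantity of order $n^{-1/2}$; the lower bound follows from Oler's inequality [20], see [6]. Stability theorems such as those of Gruber [12] describe the neighbourhood of a typical point in nearly optimal configurations. The recent proof of the Erdős–Oler conjecture [23] determines the whole triangulation when only a bounded area is wasted. In the square, the available bounds allow about $\sqrt n$ defects.

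The closest global results come from the theory of crystals. Theil [22] proved crystallization for a class of pair potentials. Polycrystalline limits are known for sticky discs [7, 8]. There only exact contacts are rewarded, so the lattices cannot deform.

The rigidity estimate of Friesecke, James and Müller [9] controls deformations of a lattice without defects, and Gaál [10] applied it to hard discs with prescribed lattice combinatorics. In our problem, counting guarantees squares without defects only up to a side of order $n^{1/4}$ diameters. Theorem 2.2 reaches the order $n^{1/2}$ of the container.

Rigidity in the presence of dislocations has been studied for quadratic elastic energies [14, 17]. For these, the cost of a grain boundary tends to zero with its angle, as predicted by Read and Shockley [21]. The area wasted by hard circles grows linearly with the gaps. We show that this makes the cost of a grain boundary uniformly positive. We know of no earlier proof of positional order at the scale of the container for this problem.

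## 3. Measuring the local distortion

We first remove the container from the problem. The use of a saturated packing and its Delaunay triangles follows Chang and Wang [5]. For a triangle $T$, let $s(T)$ be its perimeter minus 3.

**LEMMA 3.1.** *Every packing $P\subset K$ is contained in a packing $P^*$ such that each point of the plane is at distance less than 1 from $P^*$. It consists of $P$, the points of a lattice at distance at least 1 from $K$, and at most $\Delta$ further points. Its Delaunay triangles satisfy $\sum_Ts(T)\le C\Delta$.*

*Proof.* Delete from a lattice the points at distance less than 1 from $K$. Their Voronoi cells lie in $K^+$, so at most $\Delta+|P|$ points are deleted. Insert $P$, and then add further points as long as the set remains a packing. Let $j$ be the number of these points.

Every Delaunay triangle has sides at least 1 and circumradius less than 1. Its angles therefore exceed $30^\circ$, and its largest angle $\alpha$ lies in $[60^\circ,120^\circ)$. If $b_1,b_2$ are the sides enclosing $\alpha$, then

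$$a(T):=\frac2{\sqrt3}\operatorname{area}(T)-\frac12=\frac12\Big(\frac{b_1b_2\sin\alpha}{\sin60^\circ}-1\Big)\ge0 .$$

Compare $P^*$ with the original lattice inside a large lattice hexagon. By Euler's formula, each missing vertex removes two triangles. Hence $\sum a(T)\le\Delta-j$, and in particular $j\le\Delta$.

If $\alpha\le110^\circ$, then $a(T)$ bounds a constant multiple of each of $b_1-1$, $b_2-1$ and $\alpha-60^\circ$. Thus $s(T)\le Ca(T)$.

If $\alpha>110^\circ$, the longest side of $T$ exceeds $1.6$. In the neighbouring triangle $T'$ across this side, the opposite angle is less than $70^\circ$ by the Delaunay property. It is more than $50^\circ$, because the circumradius is less than 1. So no angle of $T'$ exceeds $100^\circ$, while $s(T')\ge0.6$. The first case gives $a(T')\ge c$. Since $s(T)\le3$ and each triangle has three neighbours, the lemma follows. □

For each triangle $T$ choose a lattice $\Lambda_T$ through a vertex $p_T$ of $T$, with one direction along a side at $p_T$. All vertices of $T$ are within $Cs(T)$ of $\Lambda_T$. Give the common edge of two triangles $T,T'$ the weight

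$$w=C_0\,(s(T)+s(T')),$$

where $C_0\ge1$ is a large absolute constant. Let $\mu(A)$ be the weighted length of the edges in a set $A$, and let $e(S)$ be the total weight of the edges crossed by a segment $S$. We disregard the lines through vertices, which form a null set in each direction. Then

$$\mu(\mathbb R^2)\le C\Delta,\qquad \int e(S)\le\mu(A). \tag{3.1}$$

In the second inequality, $S$ runs through the chords of a convex set $A$ in a fixed direction, and we integrate over their transversal position.

A *frame* is a lattice through the origin. Given a frame, let $\theta(z)\in\mathbb R/\frac\pi3\mathbb Z$ be the angle from the frame to $\Lambda_T$, where $z\in T$. We represent $\theta$ in $(-\pi/6,\pi/6]$. For a vector $\kappa$ of the dual lattice of the frame, define the *phase*

$$\varphi_\kappa(z)=(e^{i\theta}\kappa)\cdot(z-p_T)-\kappa\cdot z\ \in\ \mathbb R/\mathbb Z,\qquad z\in T .$$

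It measures the shift of the rows of $\Lambda_T$ relative to those of the frame, and it is additive in $\kappa$. Inside a triangle its gradient is $(e^{i\theta}-1)\kappa$. The components of this gradient are

$$-|\kappa|(1-\cos\theta)\ \text{ along }\kappa,\qquad |\kappa|\sin\theta\ \text{ along }i\kappa. \tag{3.2}$$

Write $\|\cdot\|$ for the distance from 0 in $\mathbb R/\mathbb Z$. The lattices of two adjacent triangles both follow their common edge to within $C(s(T)+s(T'))$. Hence, for large $C_0$, the jump of $\theta$ across the edge is at most $w$. The same bound holds for the jump of $\varphi_\kappa$ if $|\kappa|\le2$ and $|\theta|\le1/4$ on both sides. Consequently, on a segment $S$ from $z$ to $z'$ where $|\theta|\le1/4$,

$$\Big\|\varphi_\kappa(z')-\varphi_\kappa(z)-\int_S\big((e^{i\theta}-1)\kappa\big)\cdot dz\Big\|\le e(S),\qquad|\kappa|\le2. \tag{3.3}$$

## 4. The cost of a small rotation

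Two lattices that meet at a small angle $t$ go out of step over a distance of order $1/t$. By (3.2) and (3.3), the mismatch can be absorbed in two ways: by distorted triangles, or by an intervening layer turned through a much larger angle. Such a layer has a boundary on both of its sides. The resulting factor 2 allows an induction over the scales in which no constant is lost.

Choose coordinates $(x,y)$ with both axes along dual vectors of the frame, one of length $2/\sqrt3$ and the other of length 2. Put $\eta=10^{-3}$.

A *level* is one of the numbers $t=1,\frac12,\frac14,\dots$. A *$t$-segment* is a segment $S=I\times\{y\}$, where $I$ is a dyadic interval of length $1/t$. It is

- *low* if $e(S)\le\eta$ and $|\theta|\le t/2$ on $S$;
- *high* if $e(S)\le\eta$ and, on $S$, $\theta$ stays within $t$ of some $\theta_*$ with $2t\le|\theta_*|<4t$.

On a high segment we have $t\le|\theta|\le5t$. A dyadic subsegment of a low segment is low at its own level.

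Represent each jump of $\theta$ along $S$ by the shorter arc of $\mathbb R/\frac\pi3\mathbb Z$. Let $V_t(S)$ be the total length of the parts of these arcs on which $t/4\le|\theta|\le5t$. Call a $t$-segment *rough* if $e(S)>\eta$ or $V_t(S)\ge t/4$. The definitions give the following rule.

(R) *A $t$-segment that is not rough is low if it contains a point with $|\theta|\le t/4$. It is high if it contains a point with $2t\le|\theta|<4t$.*

A rough $t$-segment $S$ satisfies $t^2|S|=t\le4V_t(S)+t\,e(S)/\eta$. Each angle is counted in $V_t$ for at most five levels, and the levels add up to 2. Thus, for every dyadic interval $I$,

$$\sum_{t\ge1/|I|}t^2\,\big|\{x\in I:\text{ the $t$-segment through }(x,y)\text{ is rough}\}\big|\ \le\ C\,e(I\times\{y\}). \tag{4.1}$$

**LEMMA 4.1.** *There is an absolute constant $\gamma>0$ with the following property. If $I\times\{y_1\}$ is low, $I\times\{y_2\}$ is high, and $J$ is the open interval between $y_1$ and $y_2$, then*

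$$\mu(I\times J)\ge\gamma|I| .$$

*Proof.* We use induction on $|I|=1/t$. On every vertical chord of $I\times J$, the angle changes by at least $t/2$. By (3.1), this settles the levels $t\ge1/32$, provided that $\gamma\le1/64$.

Let $t\le1/64$, and suppose that $\mu(I\times J)<\gamma|I|$. Consider the dyadic intervals $I'\subset I$ with $|I'|\le|I|/16$ for which some segment $I'\times\{y\}$, $y\in J$, is high. Keep the maximal ones, which are disjoint.

The level of such an interval is at least $16t$. Therefore $I'\times\{y_1\}$ and $I'\times\{y_2\}$ are both low. The induction hypothesis applies on each side of the height $y$ and gives

$$\mu(I'\times J)\ge2\gamma|I'| .$$

These intervals therefore cover less than half of $I$. Let $G$ be the rest of $I$, so that $|G|>|I|/2$.

Suppose that $x\in G$, $y\in J$ and $|\theta(x,y)|\ge32t$. Choose the level $t'$ with $2t'\le|\theta(x,y)|<4t'$; then $t'\ge16t$. The $t'$-segment through $(x,y)$ is not high, so it is rough by (R). Now (4.1) gives

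$$\int_G\theta^2\,\mathbf 1_{\{|\theta|\ge32t\}}\,dx\le C\,e(I\times\{y\}).$$

At the same height, the function $1-\cos\min(|\theta|,32t)$ oscillates on $I$ by at most $32t\,e(I\times\{y\})$. Let $q(y)$ be its mean on $I$. Since $t|I|=1$, the two estimates yield

$$\int_G|1-\cos\theta-q(y)|\,dx\le C\,e(I\times\{y\}).$$

Put

$$F(x)=e(\{x\}\times J)+2\int_J|1-\cos\theta(x,y)-q(y)|\,dy .$$

By (3.1), $\int_GF\le C_1\mu(I\times J)$, where $C_1$ does not depend on $\gamma$. Choose $\gamma\le\eta/(4C_1)$. Then $F\le\eta$ on a set $G'\subset G$ of measure greater than $|I|/4$.

Let $\kappa$ be the dual vector along the $y$-axis, and let

$$\psi(x)=\varphi_\kappa(x,y_2)-\varphi_\kappa(x,y_1).$$

For $x\in G'$ we have $|\theta|\le t/2+\eta<1/4$ on $\{x\}\times J$. By (3.2) and (3.3), $\psi(x)$ is then within $\eta$ of a constant independent of $x$.

We can also follow $\psi$ along the two horizontal segments. By (3.3), it is within $2\eta$, modulo 1, of a real function $h$ with

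$$h'(x)=\pm|\kappa|\,\big(\sin\theta(x,y_2)-\sin\theta(x,y_1)\big),$$

the sign being fixed by the axes. One segment is high and the other is low. Hence $h'$ has constant sign, and $t/2\le|h'|\le11t$.

The range of $h$ has length at most 11. So the set where $h$ is within $3\eta$ of a given constant modulo 1 consists of at most 13 intervals, each of length at most $12\eta|I|$. This set contains $G'$, whence $|G'|\le156\eta|I|<|I|/4$. This is a contradiction. □

All the above definitions and statements also apply with the axes exchanged. Using both directions, we can spread a bound on the angle from a small part of a square to most of it.

**LEMMA 4.2.** *There is $c_1>0$ with the following property. Let $\Sigma=[0,\rho]^2$, where $\rho$ is a power of 2, and let $t_0\ge1/\rho$ be a level. Suppose that*

$$\mu(\Sigma)\le E\le c_1\min(\rho,\,t_0^2\rho^2),\qquad\big|\{z\in\Sigma:|\theta|\le t_0\}\big|\ge\rho^2/2000 .$$

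*Then there is a set $X\subset[0,\rho]$ with $|X|\le E/\gamma$ such that*

$$\int_{\{(x,y)\in\Sigma:\ x\notin X,\ |\theta|\ge64t_0\}}\theta^2\ \le\ CE .$$

*Proof.* We may assume that $64t_0\le\pi/6$. Let $X$ be the union of the dyadic intervals $I$ with $\mu(I\times[0,\rho])\ge\gamma|I|$, and define $Y$ similarly on the other axis. Each of these sets has measure at most $E/\gamma$.

Let $U_t$ be the set of points of $\Sigma$ whose horizontal or vertical $t$-segment is rough. By (4.1),

$$\sum_tt^2|U_t|\le CE. \tag{4.2}$$

Put $t_1=4t_0$. Let $Y_0$ consist of the heights $y\notin Y$ at which there is a point outside $U_{t_1}$ with $|\theta|\le t_0$. For small $c_1$, the hypotheses and (4.2) give $|Y_0|\ge\rho/8000$.

The vertical segments through such a point are low at all levels $t'\ge t_1$. Since $y\notin Y$, Lemma 4.1 shows that no high vertical segment of these levels meets the height $y$. By (R),

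$$y\in Y_0,\quad t'\ge t_1,\quad 2t'\le|\theta(x,y)|<4t'\quad\Longrightarrow\quad(x,y)\in U_{t'}. \tag{4.3}$$

Now fix a level $t\ge8t_1$ and an abscissa $x\notin X$. Suppose that the vertical chord at $x$ has a point outside $U_t$ with $|\theta|\le t/4$. The same argument shows that all its points with $2t\le|\theta|<4t$ lie in $U_t$.

Otherwise, every point $(x,y)$ with $y\in Y_0$ lies in $U_t$ or has $|\theta|>t/4$. By (4.3), it then lies in some $U_{t'}$ with $t'\ge t/8$. The abscissas of this second kind have measure at most $(C/\rho)\sum_{t'\ge t/8}|U_{t'}|$. Altogether,

$$\big|\{(x,y)\in\Sigma:x\notin X,\ 2t\le|\theta|<4t\}\big|\le C\sum_{t'\ge t/8}|U_{t'}| .$$

Multiply by $16t^2$, sum over $t\ge32t_0$, and apply (4.2). □

**LEMMA 4.3.** *There is $0<c_2\le1$ with the following property. Let $D$ be a disc of radius $R\ge1$, and let $3D$ be the concentric disc of radius $3R$. Suppose that $\mu(3D)\le E\le c_2R$. Then a frame can be chosen so that, for each of its shortest dual vectors $\kappa$,*

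$$\int\theta^2\le C\min(E,E^2).$$

*The integral is taken over $D$ with a set of exceptional chords removed. These chords are parallel to $\kappa$ and have transversal measure at most $CE$.*

*Proof.* First let $E\le1$. The function $e^{6i\theta}$ has total variation at most $6E$ in $D$. We use the Sobolev–Poincaré inequality [2]: in a planar disc, the $L^2$ distance of a function from its mean is at most an absolute constant times its total variation. Replacing the mean by a nearest number of modulus 1 at most doubles this distance. That number defines the required frame, and no chords need to be removed.

Now let $E>1$. Choose a power $\rho$ of 2 with $2R\le\rho<4R$. Every square of side $\rho$ concentric with $D$ contains $D$ and lies in $3D$. Let $t_*$ be the smallest level with $c_3t_*^2\rho^2\ge E$, where $c_3\le\min(1,c_1)$ is a small constant. If $c_2\le c_3$, this level exists and satisfies $1/\rho\le t_*\le C\sqrt E/\rho$.

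We claim that for every level $t\ge t_*$ there is a frame with

$$|\{z\in D:|\theta|\le t\}|\ge\rho^2/2000 .$$

This is clear for $t=1$. If it holds for $t$, then Lemma 4.2 gives

$$|\{z\in D:|\theta|\ge64t\}|\le\rho E/\gamma+CE/t^2\le|D|/2,$$

provided that $c_2$ and $c_3$ are small. The remaining angles are covered by 128 arcs of length $t$. One of these arcs is taken on an area of at least $|D|/256\ge\rho^2/2000$. Turning the frame to its midpoint proves the claim for $t/2$.

Finally, apply Lemma 4.2 with $t_0=t_*$ and with the $y$-axis along $\kappa$. The angles smaller than $64t_*$ contribute at most $Ct_*^2\rho^2\le CE$ to the integral. □

## 5. From directions to positions

**PROPOSITION 5.1.** *For every disc $B(z_0,r)$ with $r\ge1$ there is a lattice $\Lambda$ such that*

$$\sum_{p\in P^*\cap B(z_0,r)}\operatorname{dist}(p,\Lambda)\ \le\ C\,r\,\mu\big(B(z_0,300r)\big).$$

The proof restricts each phase to the lines on which it is nearly constant. Such slicing is standard in linear elasticity; see [4]. Our phases are defined only modulo 1, so we combine it with the linearity test of Blum, Luby and Rubinfeld [3] and the halving argument of Hyers [13].

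*Proof.* Take $z_0=0$, and put $R=100r$, $D=B(0,R)$ and $E=\mu(3D)$. If $E=0$, the points in $D$ lie on a lattice. If $E>c_2R$, any lattice will do, since the sum is at most $Cr^2$. We may thus assume that $0<E\le c_2R$, and we may decrease $c_2$ as needed. Take the frame of Lemma 4.3, and put

$$\delta=E/R,\qquad\tau=\min(E,\sqrt E)/R .$$

Then $\delta/R\le\tau\le\delta$ and $\tau^2R\le\delta$. The integrals in Lemma 4.3 are at most $C\tau^2R^2$.

*Step 1: each phase depends essentially on one variable.* Choose shortest dual vectors with $\kappa_1+\kappa_2+\kappa_3=0$. Write $\varphi_j=\varphi_{\kappa_j}$ and $u_j(z)=(i\kappa_j)\cdot z$. Both the $\varphi_j$ and the $u_j$ add up to zero, and $|z|^2=u_1^2+u_1u_2+u_2^2$.

Consider the chords $\ell$ of $D$ that are parallel to $\kappa_j$ and meet $B(0,R/2)$. Call $\ell$ *good* if it is not exceptional and $e(\ell)+\int_\ell\theta^2\le1/100$. By (3.1) and Lemma 4.3, all but a fraction $C\delta$ of these chords are good.

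A good chord has length at least 1. It therefore contains a point with $|\theta|\le1/10$, and so $|\theta|\le1/4$ along all of it. By (3.2) and (3.3), $\varphi_j$ oscillates on it by at most $e(\ell)+\int_\ell\theta^2$. Hence there are functions $f_j$ with values in $\mathbb R/\mathbb Z$ such that

$$\operatorname*{mean}_{z\in B(0,R/2)}\|\varphi_j(z)-f_j(u_j(z))\|\le C\delta. \tag{5.1}$$

*Step 2: the increments are nearly constant.* Put $H=R/20$ and fix $h\in[0,2H]$. Let $u,v$ be independent and uniform in $[-3H,3H]$. In the coordinates $(u_1,u_2)$, the points $(u+h,v)$ and $(u,v+h)$ lie in $B(0,R/2)$ and have the same $u_3$. Apply (5.1) and $\sum\varphi_j=0$ at both points, and subtract. This gives

$$\operatorname{mean}\big\|[f_1(u+h)-f_1(u)]-[f_2(v+h)-f_2(v)]\big\|\le C\delta .$$

Since $u$ and $v$ are independent, there is $g(h)\in\mathbb R/\mathbb Z$ with

$$\operatorname*{mean}_u\|f_j(u+h)-f_j(u)-g(h)\|\le C\delta,\qquad j=1,2. \tag{5.2}$$

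Adding two consecutive increments, starting from $u\in[-3H,H]$, we obtain

$$\|g(h+h')-g(h)-g(h')\|\le C\delta\qquad(h,h'\ge0,\ h+h'\le2H). \tag{5.3}$$

The points $(u,v)$ and $(u+h,v)$ lie at distance $h$ on a chord $\ell$ parallel to $\kappa_2$. If $\ell$ is good, then $\varphi_1$ changes between them by at most $e(\ell)+2\int|\theta|$, the integral being over the joining segment. Averaging and applying the Cauchy–Schwarz inequality gives

$$\|g(h)\|\le C(\delta+h\tau). \tag{5.4}$$

*Step 3: the phases are nearly affine.* By (5.3) and (5.4), $g$ changes by at most $C\delta$ over distances at most 1. As $\delta$ is small, $g$ has a bounded real lift $\tilde g$ with the same property and with $|\tilde g(0)|\le C\delta$.

The number $\tilde g(h+h')-\tilde g(h)-\tilde g(h')$ is within $C\delta$ of an integer. It changes by at most $C\delta$ in each unit step of $h$ or $h'$, so this integer is always 0.

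Put $\omega=\tilde g(2H)/(2H)$ and $N=\sup_h|\tilde g(h)-\omega h|$. For $h\le H$, comparison with $2h$ gives $|\tilde g(h)-\omega h|\le N/2+C\delta$. For $h>H$, comparison with $2H-h$ gives a bound of the same form. Thus $N\le C\delta$.

Up to $h_1=\min(2H,\delta/\tau)$, inequality (5.4) gives $\|g(h)\|\le C\delta$. Hence $|\tilde g(h_1)|\le C\delta$, and

$$|\omega|\le C\delta/h_1\le C\tau .$$

Now average (5.2) over $h$ and choose a suitable starting point. We get constants $b_1,b_2$ such that $\|f_j(u)-\omega u-b_j\|$ has mean at most $C\delta$ on $[-H,H]$.

*Step 4: the lattice.* Put $\kappa_j'=e^{i\omega}\kappa_j$ and

$$\Lambda=\{z:\ \kappa_j'\cdot z+b_j\in\mathbb Z\ \text{ for }j=1,2\}.$$

In $D$ we have $\kappa_j'\cdot z=\kappa_j\cdot z+\omega u_j(z)+O(\omega^2R)$, and $\omega^2R\le C\delta$. By (5.1), the function

$$W_j(z)=\big\|(e^{i\theta}\kappa_j)\cdot(z-p_T)-\kappa_j'\cdot z-b_j\big\|,\qquad z\in T,$$

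has mean at most $C\delta$ on the parallelogram $|u_1|,|u_2|\le H$. This parallelogram contains $B(0,r+2)$.

If $p$ is a vertex of $T$ and $z\in T$, then

$$\operatorname{dist}(p,\Lambda)\le C\sum_{j=1}^2\|\kappa_j'\cdot p+b_j\|\le C\big(W_1(z)+W_2(z)+s(T)+|\theta(z)|+|\omega|\big).$$

Integrate over $T$, whose area is at least $\sqrt3/4$, and sum over $p\in P^*\cap B(0,r)$. We have $\sum s(T)\le E$ and $\int_D|\theta|\le C(\tau R^2+ER)$. The total is therefore at most $C\delta R^2=CER$. □

REMARK 1. *No numbering of the circles by lattice points is assumed. Rows may end or split anywhere. Such defects are allowed because the phases take values in $\mathbb R/\mathbb Z$.*

## 6. Grains and diffraction

For a square tile $Q$ with centre $z_Q$ and side $r\ge1$, let $\Lambda_Q$ be the lattice given by Proposition 5.1 for $B(z_Q,3r)$. Put

$$\delta(Q)=\mu\big(B(z_Q,900r)\big)/r .$$

The larger discs have bounded overlap as $Q$ runs through a grid. Hence

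$$\sum_{p\in P^*\cap B(z_Q,3r)}\operatorname{dist}(p,\Lambda_Q)\le C\delta(Q)\,r^2,\qquad\sum_Q\delta(Q)\le C\Delta/r. \tag{6.1}$$

*Proof of Theorem 2.1.* Sum the first inequality in (6.1) over the grid and apply the second. □

To compare the lattices of different tiles we need a counting argument.

**LEMMA 6.1.** *For every $\beta>0$ there are $\delta_0>0$ and $C_\beta$ with the following property. Let $a,b\in\mathbb C$ and $|a|\le\delta\le\delta_0$. Suppose that a packing in a square of side $r$ has at least $\beta r^2$ points $z$ for which $az+b$ is within $\delta$ of a given lattice. Then $|a|r\le C_\beta\delta$.*

*Proof.* We may assume that $a\ne0$. The images of these points have mutual distances at least $|a|$. They lie in at most $C(1+|a|r)^2$ discs of radius $\delta$, each of which holds at most $C(\delta/|a|)^2$ of them. Thus $\sqrt\beta\,|a|r\le C\delta(1+|a|r)$, and the claim follows for small $\delta_0$. □

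Let $3Q$ be the square concentric with $Q$ and three times as wide. Define

$$d_Q(\Lambda,\Lambda')=\inf_g\ \max_{z\in3Q}|g(z)-z|,$$

where $g$ runs through the orientation-preserving isometries with $g\Lambda=\Lambda'$. This quantity is symmetric. It satisfies the triangle inequality, because $|g_2g_1z-z|\le|g_1z-z|+|g_2z-z|$.

**LEMMA 6.2.** *Let $Q$ have side $r\ge8$, let $Q'$ have side $r$ or $2r$, and let $Q\subset3Q'$. If $\delta=\delta(Q)+\delta(Q')$ is smaller than a suitable absolute constant, then*

$$d_Q(\Lambda_Q,\Lambda_{Q'})\le C\delta .$$

*In particular, the directions of the two lattices differ by at most $C\delta/r$.*

*Proof.* The tile $Q$ contains at least $cr^2$ triangles. By (6.1), one of them has $s(T)\le C\delta$ and all its vertices within $C\delta$ of both lattices. In each lattice, the points nearest to these vertices form a unit triangle.

Let $g$ map the first of these unit triangles to the second. Then $g\Lambda_Q=\Lambda_{Q'}$ and $g(z)-z=az+b$, where $|a|\le C\delta$. Also $|g(z)-z|\le C\delta$ on $T$.

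At least $cr^2$ points $p\in P^*\cap Q$ are within $C\delta$ of both lattices. For these points, $g(p)-p$ is within $C\delta$ of the difference lattice $\Lambda_{Q'}-\Lambda_{Q'}$. Lemma 6.1 gives $|a|r\le C\delta$, so $g$ moves every point of $3Q$ by at most $C\delta$. □

*Proof of Theorem 2.2.* Scale the minimal distance to 1. The tiles then have side $r=L/k\ge8$. Statement (i) follows from (6.1) and (2.2), which also give $\sum_Q\delta(Q)\le Ck$.

Discard the tiles for which $\delta(Q)$ exceeds a small absolute constant. There are at most $Ck$ of them, so the grains have total perimeter at most $4L+Ckr\le CL$. Two tiles of one grain are joined by a path of distinct adjacent tiles. By Lemma 6.2, their directions differ by at most

$$\frac Cr\sum_Q\delta(Q)\le\frac{Ck^2}L .$$

Let $A_1\ge A_2\ge\cdots$ be the areas of the grains. The isoperimetric inequality gives $\sum\sqrt{A_j}\le CL$. Hence $\sqrt{A_j}\le CL/M$ for $j>M$, and so $\sum_{j>M}A_j\le CL^2/M$. The discarded tiles have area at most $CL^2/k$. This proves (ii).

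For (iii), let $k$ be a large absolute constant, and choose a tile with $\delta(Q)\le C/k$. Let $\chi$ be a rescaled copy of a fixed smooth function, with $0\le\chi\le1$, supported in $Q$ and equal to 1 on the concentric square of half the side. Let $\kappa$ be a shortest dual vector of $\Lambda_Q$. Only $O(L)$ points of $P^*\setminus P$ lie in $Q$. For large $L$, therefore,

$$\Big|\sum_{p\in P}\chi(p)e^{2\pi i\kappa\cdot p}\Big|\ge\sum_{p\in P}\chi(p)-C\sum_{p\in P\cap Q}\operatorname{dist}(p,\Lambda_Q)\ge cr^2\ge c'n .$$

Write $\chi(z)=\int\hat\chi(\zeta)e^{2\pi i\zeta\cdot z}d\zeta$. By scaling, $\int|\hat\chi|\le C$, and the part of this integral with $|\zeta|>C'/L$ is less than $c'/2$ for a suitable constant $C'$. Hence $|\sum_pe^{2\pi i(\kappa+\zeta)\cdot p}|\ge cn$ for some $|\zeta|\le C'/L$. In the unit square, take $\xi=L(\kappa+\zeta)$. □

REMARK 2. *The order in Theorem 2.1 is attained for $C\le r\le cL$. Let $P$ be a lattice dilated by $1+1/L$, restricted to a square of side $L$, so that $\Delta\le CL$. Suppose that its points in a full tile have a small average distance $\lambda$ from some lattice. As in Lemma 6.2, a similarity $z\mapsto z+az+b$ carries the dilated lattice to this lattice, with $c/L\le|a|\le C(\lambda+1/L)$. Lemma 6.1 gives $r/L\le C(\lambda+1/L)$. Thus $\lambda\ge cr/L$, and the sum in Theorem 2.1 is at least $crL$.*

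## 7. A subexponential list of starting boxes

We describe a packing on a hierarchy of tiles. A new lattice is recorded only where the distortion is large.

*Proof of Theorem 2.3.* Let $\sigma$ be a sufficiently small constant multiple of $\varepsilon$. Scale a dense configuration to a packing $P\subset[0,L]^2$. By (2.2), it lies in a square $[0,\rho]^2$, where $\rho=8\cdot2^j\le C\sqrt n$ depends only on $n$. Subdivide this root square dyadically, down to *bottom tiles* of side 8.

*Marking.* Mark the root, and mark each tile $Q$ of side $r$ with $\delta(Q)>\sigma r^{-1/2}$. By (6.1), at most $C\Delta/(\sigma r^{1/2})$ tiles of side $r$ satisfy this inequality. The total number of marked tiles is at most $C\sqrt n/\sigma$.

Let $B$ be an unmarked bottom tile. Going up from $B$, let $Q(B)$ be the last tile before the first marked one. Apply Lemma 6.2 to consecutive tiles between $B$ and $Q(B)$. This gives

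$$d_B(\Lambda_B,\Lambda_{Q(B)})\le C\sigma\sum_{r=8,16,\dots}r^{-1/2}\le C\sigma. \tag{7.1}$$

By (6.1), every point of $P^*$ within distance 4 of $B$ is within $C\sigma$ of $\Lambda_B$.

Conversely, a point of $\Lambda_B$ within distance 2 of $B$ lies in a triangle with $s(T)\le C\sigma$. It is therefore within $0.6$ of a vertex. That vertex is within $C\sigma$ of a point of $\Lambda_B$, which must be the given point.

Together with (7.1), this shows that near $B$ the sets $P^*$ and $\Lambda_{Q(B)}$ match point by point, with error at most $C\sigma$.

*The record.* We record the following data:

1. the marked tiles, and the number $L$ to accuracy $\sigma$;
2. the lattice $\Lambda_Q$ of every child $Q$ of a marked tile, rounded so that its points within distance 2 of the root move by at most $\sigma$;
3. the points of $P^*$ in the marked bottom tiles, to accuracy $\sigma$.

A lattice is determined by an angle and one of its points near the origin. A bottom tile contains a bounded number of points. So there are $O(\sqrt n/\sigma)$ items, each of $O(\log(n/\sigma))$ bits.

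*Reconstruction.* Take the points in item 3. For every unmarked bottom tile $B$, add the points of the recorded lattice of $Q(B)$ that lie within distance 1 of $B$. Every point obtained is within $C\sigma$ of $P^*$, and every point of $P$ is within $C\sigma$ of one of them. Select greedily a maximal subset with mutual distances at least $1/2$. Each point of $P$ now has exactly one representative.

Discard the selected points that are farther than 1 from the square of the recorded side length. By Lemma 3.1, only $O(\sqrt n)$ of the remaining points represent points of $P^*\setminus P$. Add their indices to the record and delete them.

Exactly $n$ points remain. After division by the recorded side length, each is within $C\sigma/\sqrt n$ of the corresponding point of the configuration. For small $\sigma/\varepsilon$, the box of side $\varepsilon/\sqrt n$ centred at these points contains the configuration.

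The record has at most $C_\varepsilon\sqrt n\log n$ bits, and the reconstruction takes polynomial time. Running through all records of this length produces the list.

*The lower bound.* Take a hexagonal lattice whose spacing equals the right-hand side of (2.1). For large $n$ this spacing exceeds $1/\sqrt n$, and some translate has at least $n+\lfloor\sqrt n\rfloor$ points in the unit square. Every choice of $n$ of these points is dense. Two different choices cannot lie in the same box, however they are numbered. Hence the list has at least

$$\binom{n+\lfloor\sqrt n\rfloor}{n}\ge\exp(c\sqrt n\log n)$$

members. □

## 8. Summary and future work

Optimal packings in a square have positional order over distances comparable to the side of the square. The same is true of every dense configuration. The reason is Lemma 4.1: the cost of changing the direction of the lattice does not become small with the angle. At a fixed resolution relative to the diameter, the dense configurations can be covered by $\exp(\Theta(\sqrt n\log n))$ boxes, and by no fewer.

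The constants in the proofs are large, and the results do not determine $m_n$ for any new $n$. Theorem 2.3 bounds the number of starting boxes but not the work needed inside each of them. It therefore does not yet give a subexponential exact algorithm.

It also remains open how many grains an optimal packing in a square actually has. An explicit value for the cost of a grain boundary would be a first step. It would also turn Proposition 5.1 into a practical test for eliminating tile combinations.
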